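# Smoothing splines are averages of regression splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

For any design, in any dimension, the smoothing spline is exactly the mean of unpenalized least squares splines of the same type. Their knots form a random subset of the design that does not depend on the responses. We characterize the continuous spectral filters that have this property for every penalty matrix. Periodic penalized splines of degree $2q-1$ and penalty order $q$ are also such averages, provided that knots and design are equidistant and the knots are design points. We further give sharp finite-sample comparisons of the mean squared error at the design points, valid for each regression function separately. Regression splines with suitable random knots lose at most a factor of two against the smoothing spline. For uncorrelated homoscedastic errors, suitable fixed knots lose at most a factor of four, and we find the smallest loss possible for univariate penalized splines with $K$ knots on any design.

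## 1. Introduction

Suppose that responses are observed at fixed distinct points according to

$$y_i=f(x_i)+\epsilon_i\quad(i=1,\ldots,N),\tag{1}$$

where the errors have mean zero and covariance matrix $\Sigma$. A spline estimator of $f$ can be regularized by taking few knots, by a roughness penalty, or by both. This gives regression, smoothing and penalized splines, respectively.

The relation between the three classes has mostly been studied asymptotically. Claeskens et al. (2009) found that penalized splines resemble regression or smoothing splines, depending on the number of knots $K$ and the smoothing parameter $\lambda$. Xiao (2019) and Huang and Su (2021) extended these rate results. For equidistant knots and design, Schwarz and Krivobokova (2016) diagonalized all periodic spline estimators and showed that their equivalent kernels are governed by $k_q=\lambda^{1/(2q)}\pi K$, where $q$ is the penalty order. All these results require regular knots and designs.

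A related literature asks how many knots are needed. Write $\mathrm{df}$ for the degrees of freedom of the smoothing spline. Its convergence rate is retained with roughly $\mathrm{df}^{2}$ random knots (Kim and Gu, 2004) and, for regular designs, with $\mathrm{df}^{1+\delta}$ space-filling knots (Meng et al., 2020). Improving on Bach (2013), Alaoui and Mahoney (2015) showed that of the order of $\mathrm{df}\log N$ knots nearly preserve the risk of kernel ridge regression on any design. Deterministic sparsification removes the logarithm from the underlying matrix approximation (Cohen et al., 2016). These results keep the penalty. Without a penalty, Dhillon et al. (2013) proved that projection on leading eigenvectors loses at most a factor of four against ridge regression. Eigenvector bases (Wood, 2003; Bach, 2026), however, have a knot at every observation.

This article relates the three classes exactly. Theorems 1 and 3 show that the effect of a penalty can be reproduced by deleting knots at random and averaging. This holds for smoothing splines on every design, and for the periodic penalized splines of Schwarz and Krivobokova (2016) when the degree is $2q-1$ and $K$ divides $N$. Theorem 2 is a converse. Theorems 4 and 5 determine the price of using a single set of knots, in mean squared error at the design points and without assumptions on $f$. In one dimension, with $\Sigma=\sigma^2I$, the best possible risk ratio for $K$ knots is exactly $(1+k_q^{-2q})^2$, once $k_q$ is defined through the eigenvalues of the actual design.

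The closest earlier representation is that of Fanuel et al. (2020), who write the smoothing spline as an average of interpolants of random subsamples. Each of these ignores the remaining responses, whereas each regression spline below is fitted to all the data.

## 2. Model and spline spaces

Let $\mathcal H$ be a reproducing kernel Hilbert space on a set $\mathcal X$, in which evaluations at distinct points are linearly independent. Let the penalty $J(s)=J(s,s)$ be the squared distance from $s$ to a subspace $\mathcal N$ of dimension $m_0<\infty$. A finite set $\tau\subset\mathcal X$ is unisolvent if no nonzero element of $\mathcal N$ vanishes on it. We assume that the design $X=\{x_1,\ldots,x_N\}$ is unisolvent, so that the smoothing spline is well defined. In vector expressions a function stands for its values on $X$, and $\|\cdot\|$ is the Euclidean norm.

Let $\mathcal H_\tau$ consist of the functions vanishing on $\tau$. The splines with knots $\tau$ are

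$$\mathcal S(\tau)=\{s\in\mathcal H:\ J(s,e)=0\text{ for all }e\in\mathcal H_\tau\}.$$

If $\tau$ is unisolvent, then $\mathcal H=\mathcal S(\tau)\oplus\mathcal H_\tau$ and $\dim\mathcal S(\tau)=|\tau|$. In the *univariate case*, $\mathcal X=[0,1]$, $J(s)=\int_0^1\{s^{(q)}(x)\}^2dx$, and $\mathcal S(\tau)$ consists of the natural splines of degree $2q-1$. Thin plate splines and smoothing spline analysis of variance models are other examples (Wahba, 1990).

The spline estimator $\widehat f_{\tau,\lambda}$ solves

$$\min_{s\in\mathcal S(\tau)}\left\{\|y-s\|^2+\lambda NJ(s)\right\},\quad\lambda\ge0,\tag{2}$$

and has fitted values $S_{\tau,\lambda}y$. For $\lambda=0$ it is the regression spline, and $S_{\tau,0}$ is an orthogonal projection. For $\tau=X$ it is the smoothing spline $\widehat f_\lambda$, which also minimizes (2) over $\mathcal H$.

Define the penalty matrix $A$ by $NJ(s)=s^{\rm T}As$ for $s\in\mathcal S(X)$. Its orthonormal eigenvectors $\psi_1,\ldots,\psi_N$, with eigenvalues $0\le\nu_1\le\cdots\le\nu_N$, form the Demmler–Reinsch basis. The smoothing spline has smoother matrix and degrees of freedom

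$$S_\lambda=(I+\lambda A)^{-1},\qquad\mathrm{df}(\lambda)=\operatorname{tr}S_\lambda.$$

The minimum in (2) equals $y^{\rm T}(I-S_{\tau,\lambda})y$, so $0\preceq S_{\tau,\lambda}\preceq S_\lambda\preceq I$ in the positive semidefinite order.

We identify a set $T\subset X$ with its indices and always write $U$ for its complement. Since $NJ(s,h)=s^{\rm T}Ah$ for $s\in\mathcal S(X)$ and $h\in\mathcal H$,

$$\mathcal S(T)=\{s\in\mathcal S(X):\ (As)_j=0\text{ for }j\in U\}.\tag{3}$$

Every positive definite matrix is a penalty matrix, as one sees by taking $\mathcal X=X$. Positive weights $W=\operatorname{diag}(w_i)$ in the criterion and the loss are covered by rescaling, which replaces $A$ by $W^{-1/2}AW^{-1/2}$.

## 3. Spline estimators with random knots

We start from an identity that goes back, in Bayesian form, to Leamer and Chamberlain (1976). For its determinantal form see Mutný et al. (2020) and Dereziński et al. (2020). Principal submatrices are written $L_{UU}$, and the empty determinant equals one.

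**Lemma 1.** *Let $D$ be a linear map from a Euclidean space to $\mathbb R^n$, let $L=DD^*$ and $t\ge0$. Draw $U\subset\{1,\ldots,n\}$ with probability*

$$t^{|U|}\det(L_{UU})/\det(I+tL).\tag{4}$$

*Then the orthogonal projection onto $\{v:(Dv)_j=0\text{ for }j\in U\}$ has mean $(I+tD^*D)^{-1}$.*

Let $\mathbb P_{\lambda,t}$ be the law of the knot set $T$ when the deleted knots $U$ follow (4) with $L=A^2S_\lambda$. Expectation over the knots, with the data held fixed, is denoted by $E_T$.

**Theorem 1.** *(a) If $T\sim\mathbb P_{\lambda,t}$ with $\lambda,t\ge0$, then*

$$E_T(S_{T,\lambda})=(I+\lambda A+tA^2)^{-1}.\tag{5}$$

*(b) Let $Z$ be standard Cauchy and, given $Z$, let $T\sim\mathbb P_{0,\lambda^2Z^2}$. Then*

$$\widehat f_\lambda(x)=E_T\{\widehat f_{T,0}(x)\}\quad\text{for all }y\in\mathbb R^N,\ x\in\mathcal X.\tag{6}$$

*Moreover, $\operatorname{pr}(x_j\in T)=(S_\lambda)_{jj}$ and $E_T|T|=\mathrm{df}(\lambda)$.*

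By (5), one basis diagonalizes regression, penalized and smoothing splines on average, whatever the design. By (6), the cubic smoothing spline, for instance, is an average of natural cubic regression splines. The leverage of a point is the probability that it is a knot, and the degrees of freedom are the mean number of knots. The identity holds up to the boundary. Jensen's inequality shows that the smoothing spline has no larger loss than these regression splines have on average, for every convex loss and every sample.

The next result shows that the construction yields all spectral smoothers that admit such a representation in general.

**Theorem 2.** *Let $\varphi$ be a continuous real function on $(0,\infty)$. Then $\varphi(A)$ is a convex combination of the matrices $S_{T,0}$ $(T\subset X)$ for every $N$ and every positive definite $A$ if and only if*

$$\varphi(\nu)=\int_{[0,\infty]}\frac{d\pi(t)}{1+t\nu^2}\tag{7}$$

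*for a probability measure $\pi$.*

For example, a nonzero continuous filter that vanishes at large $\nu$, such as Pinsker's, cannot satisfy (7).

## 4. Periodic spline spaces

We now turn to penalized splines with prescribed knots. Let $x_i=i/N$ and $N=MK$ for an integer $M\ge1$. Let $\widehat f_{\tt per}$ minimize the criterion in (2), with $J(s)=\int_0^1\{s^{(q)}(x)\}^2dx$, over the periodic splines of degree $2q-1$ with knots $j/K$.

The Cauchy mixture of Theorem 1 does not apply here, and we find its replacement from the explicit eigenvalues of Schwarz and Krivobokova (2016, Lemma 1). Let $B_m$ be the cardinal B-spline of order $m$, supported on $[0,m]$, and define the exponential splines

$$\Phi_m(u,z)=\sum_{j\in\mathbb Z}B_m(u+j)z^j.$$

For $|z|=1$, $z\ne1$, put $w=|1-z|^{-2}$ and

$$F(w)=\frac{w^{2q}}M\sum_{l=0}^{M-1}|\Phi_{2q}(l/M,z)|^2,\qquad H(w)=w^q|\Phi_{2q}(0,z)|.$$

The nonzero Demmler–Reinsch eigenvalues are $K^{2q}H(w)/F(w)$, where $z$ runs through the $K$th roots of unity other than one.

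**Lemma 2.** *The functions $F$ and $H$ are monic polynomials of degrees $2q$ and $q$. Their roots are real and, written as $w_1\ge\cdots\ge w_{2q}$ and $h_1\ge\cdots\ge h_q$, satisfy $w_1<1/4$ and $h_j\le w_j$ $(j=1,\ldots,q)$.*

**Theorem 3.** *For all $q,K,M\ge1$ and $\lambda\ge0$ there is a random subset $T$ of the $K$ knots, with law depending only on these parameters, such that*

$$\widehat f_{\tt per}(x)=E_T\{\widehat f_{{\tt per},T}(x)\}\quad\text{for all }y\text{ and }x.$$

*Here $\widehat f_{{\tt per},T}$ is the periodic least squares spline of degree $2q-1$ with knots $T$. The mean of $|T|$ is the trace of the smoother matrix of $\widehat f_{\tt per}$.*

The reciprocal bandwidth $\int_0^K\{1+\lambda(\pi x)^{2q}\}^{-1}dx$ of Schwarz and Krivobokova (2016) is the usual integral approximation to this trace. Their bandwidth thus approximates the spacing of the knots that survive.

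Some condition relating knots and design is necessary. The Appendix gives a natural cubic penalized spline on an irregular design that is not an average of natural regression splines on subsets of its knots.

## 5. Risk of regression splines

Write $R(\tau,\lambda)=E\|S_{\tau,\lambda}y-f\|^2$ for the risk under (1), and $R(\lambda)$ for the risk of the smoothing spline. The following theorem shows how little is lost if the knots are drawn only once.

**Theorem 4.** *Let $\lambda>0$.*

*(a) If $T\sim\mathbb P_{0,\lambda^2}$, then $E_T|T|\le2\operatorname{tr}S_\lambda^2$ and, for all $f$ and $\Sigma$,*

$$R(\lambda)\le E_T\{R(T,0)\}\le2R(\lambda).\tag{8}$$

*If $\Sigma=\sigma^2I$, then for every linear functional $\ell$,*

$$\operatorname{var}\{\ell(\widehat f_\lambda)\}\le E_T[\operatorname{var}\{\ell(\widehat f_{T,0})\mid T\}]\le2\operatorname{var}\{\ell(\widehat f_\lambda)\}.$$

*(b) There is a set $T\subset X$, depending only on $\lambda A$, such that $|T|<4\operatorname{tr}S_\lambda^2$ and, if $\Sigma=\sigma^2I$, then $R(T,0)\le4R(\lambda)$ for all $f$.*

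*(c) The risk constants $2$ and $4$ cannot be lowered by projecting onto any random, respectively fixed, subspace chosen without reference to $f$ and $y$. This is so already for $\Sigma=\sigma^2I$ and weighted univariate linear splines.*

Hence every rate attained by smoothing splines with deterministic parameters, on any class of functions and any sequence of designs, is attained by regression splines. The number of knots involves $\operatorname{tr}S_\lambda^2$, which can be much smaller than $\mathrm{df}(\lambda)$, and no logarithm. Part (b) shows that knots achieve the constant that Dhillon et al. (2013) obtained with eigenvectors. It rests on the following lemma.

**Lemma 3.** *Let $L\succeq0$ be an $N\times N$ matrix and $d=\operatorname{tr}(I+L)^{-1}$. For $0\le K<N$ there is a set $U$ of $N-K$ indices such that $L_{UU}\succeq\{(K+1)/d-1\}I$.*

Lemma 3 is a restricted invertibility bound, known in substance from the work of Ravichandran (2020) and Marcus et al. (2022). We give a short constructive proof by the barrier method of Spielman and Srivastava (2012).

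## 6. Choice of knots

In practice $K$ is usually fixed before $\lambda$, so knots are wanted that serve all $\lambda$ at once. For unisolvent $\tau$, let $\theta(\tau)$ be the smallest constant such that

$$\|e\|^2\le\theta(\tau)NJ(e)\quad\text{for all }e\in\mathcal H_\tau.$$

The next lemma is a duality argument of Aubin–Nitsche type. Its case $\lambda=\lambda'$ is close to the bias bound of Bach (2013).

**Lemma 4.** *For $0\le\lambda\le\lambda'$ with $\lambda'>0$ and all $f$,*

$$\|(I-S_{\tau,\lambda})f\|\le\{1+\theta(\tau)/\lambda'\}\,\|(I-S_{\lambda'})f\|.$$

For the univariate case we use the theorem of Demmler and Reinsch (1975): if $q\le K<N$, the values of $\psi_{K+1}$ at the ordered design points, with zeros omitted, change sign exactly $K$ times. Choose one zero of the spline $\psi_{K+1}$ within each of these changes, and call the resulting set $\tau^*$.

**Theorem 5.** *Let $\Sigma=\sigma^2I$ with $\sigma>0$, and let $m_0\le K<N$.*

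*(a) Every estimator $\widetilde f$ whose fitted values lie in a fixed space of dimension at most $K$ satisfies*

$$\sup_f\frac{E\|\widetilde f-f\|^2}{R(\lambda)}\ge\left(1+\frac1{\lambda\nu_{K+1}}\right)^2\quad(\lambda>0).\tag{9}$$

*(b) In the univariate case, for every design and every $\lambda>0$, the penalized spline $\widehat f_{\tau^*,\lambda}$ attains equality in (9).*

*(c) In the general case there is a set $T$ of $K$ design points, depending only on $A$ and $K$, such that*

$$R(T,\lambda)\le\left\{\frac{K+1}{K+1-\mathrm{df}(\lambda)}\right\}^2R(\lambda)\tag{10}$$

*for all $f$ and all $\lambda$ with $\mathrm{df}(\lambda)<K+1$. No smaller function of $K$ and $\mathrm{df}(\lambda)$ is valid for all penalty matrices.*

For a uniform design on $[0,1]$ and $1\ll K\ll N$, the eigenvalue $\nu_{K+1}$ is close to $(\pi K)^{2q}$. Thus $\lambda\nu_{K+1}$ is the version of $k_q^{2q}$ for arbitrary designs, and (b) gives this parameter an exact finite-sample meaning. The idea of placing knots at the zeros of an eigenfunction, and the positivity argument behind it, are due to Melkman and Micchelli (1978).

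**Corollary 1.** *Suppose that $\nu_j\ge cj^r$ for $j>m_0$, where $c>0$ and $r>1$. Under the assumptions of Theorem 5, with $K\ge\max(1,4m_0)$, the knots in (c) can be chosen so that*

$$R(T,\lambda)\le\{1+C/(\lambda K^r)\}^2R(\lambda)$$

*for all $f$ and $\lambda>0$, where $C$ depends only on $c$ and $r$.*

If also $\nu_j=O(j^r)$, then by (9) the condition $\lambda K^r\to\infty$ is necessary as well as sufficient for the worst-case risk ratio to tend to one.

## 7. Discussion

Theorem 5 suggests measuring the number of knots against the degrees of freedom. By (10), ten well-placed knots per degree of freedom increase the risk by less than 24%, whatever the design, dimension and regression function. Corollary 1 gives faster decay of the excess when the eigenvalues grow polynomially.

The risk comparisons concern error at the design points for a deterministic $\lambda$. Theorem 4 also compares pointwise variances, but not pointwise biases. The constructions use the full penalty matrix, so we make no claim about computing time.

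Two questions remain open. One is whether Theorem 3 extends to other degrees, or to irregular knots under a uniform design. The other is whether Theorem 2 remains true when only univariate designs are allowed.

## Appendix. Technical details

We use the following characterization of Stieltjes functions (Schilling et al., 2012, Ch. 7). If $g$ is analytic on $\mathbb C\setminus(-\infty,0]$, nonnegative on $(0,\infty)$ and has $\operatorname{Im}g\le0$ on the upper half-plane $\mathbb C^+$, then

$$g(\zeta)=g_0+\int_{[0,\infty)}\frac{d\rho(v)}{\zeta+v}\tag{11}$$

for some $g_0\ge0$ and a positive measure $\rho$. If $\zeta g(\zeta)$ is bounded on $(0,\infty)$, then $g_0=0$ and, by monotone convergence, $\rho$ has mass $\lim_{\zeta\to\infty}\zeta g(\zeta)$.

### A.1 Proof of Lemma 1

Let $\Pi_U$ be the projection, fix $v$ and put $g=Dv$. If $L_{UU}$ is nonsingular, then $\langle v,(I-\Pi_U)v\rangle=g_U^{\rm T}L_{UU}^{-1}g_U$, so

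$$\det\{(L+gg^{\rm T})_{UU}\}=\det(L_{UU})\{1+\langle v,(I-\Pi_U)v\rangle\}.$$

If $L_{UU}$ is singular, some $c\ne0$ supported on $U$ has $D^*c=0$. Then $c^{\rm T}g=0$, and both sides vanish.

Now multiply by $t^{|U|}$, sum over $U$ and use $\sum_U\det(C_{UU})=\det(I+C)$. This gives

$$1+E\langle v,(I-\Pi_U)v\rangle=\frac{\det(I+tL+tgg^{\rm T})}{\det(I+tL)}=1+tg^{\rm T}(I+tL)^{-1}g.$$

The claim follows from $tD^*(I+tDD^*)^{-1}D=I-(I+tD^*D)^{-1}$. $\square$

### A.2 Proof of Theorem 1

Equip $\mathbb R^N$ with the inner product $u^{\rm T}(I+\lambda A)v$. Up to a constant, the criterion in (2) is the squared distance from $s$ to $S_\lambda y$. By (3), $S_{T,\lambda}=\Pi_US_\lambda$, where $\Pi_U$ is the projection of Lemma 1 for $D=A$. Here $D^*=S_\lambda A$ and $DD^*=A^2S_\lambda$. Therefore $E_T(S_{T,\lambda})=(I+tA^2S_\lambda)^{-1}S_\lambda$, which is (5).

For (b), apply (5) without a penalty and use

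$$\frac1\pi\int_{-\infty}^\infty\frac{dz}{(1+z^2)(1+a^2z^2)}=\frac1{1+a}\quad(a\ge0)$$

with $a=\lambda\nu_j$. This proves (6) on $X$. Both sides of (6) belong to $\mathcal S(X)$, so they agree everywhere.

Summing (4) over the sets $U$ not containing $j$ gives $\{(I+tA^2)^{-1}\}_{jj}$, by Cramer's rule. Averaging over $t=\lambda^2Z^2$ gives $(S_\lambda)_{jj}$. $\square$

### A.3 Proof of Theorem 2

Sufficiency follows from (5), with $t=\infty$ corresponding to $T=\emptyset$.

For necessity, note that $0\le\varphi\le1$, and suppose first that $\varphi$ is smooth. Put $L=A^2$ and $g(x)=\{1-\varphi(x^{1/2})\}/x$. By (3), $I-S_{T,0}=A[L_{UU}^{-1}]A$, where the brackets denote extension by zeros. Hence for every positive definite $L$ there is a random set $U$ with $g(L)=E[L_{UU}^{-1}]$.

Take $L=\operatorname{diag}(d_i)+\varepsilon\mathbf 1\mathbf 1^{\rm T}$ with $d_i>0$, and compare the entries $i\ne j$ as $\varepsilon\downarrow0$. By the formula for the derivative of a matrix function (Bhatia, 1997, Ch. V), the left side is $\varepsilon g[d_i,d_j]+o(\varepsilon)$. Here $g[\cdot,\cdot]$ is the divided difference, read as a derivative at equal arguments. The right side is $-\varepsilon\operatorname{pr}(i,j\in U)/(d_id_j)+O(\varepsilon^2)$. Along a subsequence the laws of $U$ converge, and the limit law satisfies

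$$\operatorname{pr}(i,j\in U)=-d_id_j\,g[d_i,d_j]\quad(i\ne j).$$

Given $\xi_1,\ldots,\xi_n>0$ and real $c_1,\ldots,c_n$, let the $d_i$ consist of $m$ copies of each $\xi_a$. Let $n_a$ count the copies of $\xi_a$ in $U$. Then

$$0\le E\left(\sum_a\frac{c_an_a}{m\xi_a}\right)^2=-\sum_{a,b}c_ac_b\,g[\xi_a,\xi_b]+O(m^{-1}).$$

Thus all divided difference matrices of $-g$ are positive semidefinite. Loewner's theorem (Bhatia, 1997, Ch. V) states that such a function extends analytically to $\mathbb C\setminus(-\infty,0]$ with nonnegative imaginary part on $\mathbb C^+$. Since $0\le xg(x)\le1$, representation (11) holds with $g_0=0$ and mass $|\rho|\le1$. Consequently

$$\varphi(\nu)=1-|\rho|+\int\frac{v}{\nu^2+v}\,d\rho(v),$$

which is (7) with $t=1/v$ and an atom at $t=0$.

Now let $\varphi$ be merely continuous. The matrices $A$ and $cA$ define the same projections, so $\int\varphi(c\nu)\chi(c)dc$ inherits the assumed property for each smooth density $\chi$ with compact support in $(0,\infty)$. This function is smooth and hence has the form (7). Let $\chi$ concentrate at one, and use weak compactness of the probability measures on $[0,\infty]$. $\square$

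### A.4 Proof of Lemma 2

We first derive a classical interlacing property of exponential splines; see Schoenberg (1973) for background. We have

$$\Phi_m(u-1,z)=z\Phi_m(u,z),\qquad\Phi_{m+1}(u,z)=\int_{u-1}^u\Phi_m(v,z)dv.\tag{12}$$

Fix $z\in\mathbb C^+$ and let $\vartheta=\arg z\in(0,\pi)$. We claim that $\Phi_m(\cdot,z)$ has no zeros and has a nonincreasing argument that drops by $\vartheta$ over each unit step. This is clear for $\Phi_1(u,z)=z^{-\lfloor u\rfloor}$.

If the claim holds for $m$, the integrand in (12) lies in a sector of opening $\vartheta<\pi$. The integral is therefore nonzero, and we take its argument in that sector. For $u<u'<u+1$, let $a,b,c$ be the integrals of $\Phi_m$ over $[u-1,u'-1]$, $[u'-1,u]$ and $[u,u']$. Then $\arg a\ge\arg b\ge\arg c=\arg a-\vartheta$, so $\arg(a+b)\ge\arg b\ge\arg(b+c)$. This proves the claim for $m+1$.

For $0\le u<1$, the function $\Phi_{2q}(u,\cdot)$ is a polynomial of degree less than $2q$, with nonnegative coefficients summing to one. By the claim its roots are real, and hence nonpositive. For $0\le u<u'<1$, the ratio $\Phi_{2q}(u,\cdot)/\Phi_{2q}(u',\cdot)$ has nonnegative imaginary part on $\mathbb C^+$. A nonconstant real rational function with this property has simple, alternating real zeros and poles. So the numbers of roots of the two polynomials in any interval differ by at most one.

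For $|z|=1$ and real $\zeta$ we have $|z-\zeta|^2=(1-\zeta)^2+\zeta/w$. Taking the product over the roots $\zeta$ of $\Phi_{2q}(u,\cdot)$ gives

$$F_u(w):=w^{2q}|\Phi_{2q}(u,z)|^2=w^{2q}\prod_\zeta\left\{1+\frac{\zeta}{(1-\zeta)^2w}\right\}.$$

Thus $F_u$ is monic of degree $2q$. Its roots $w_1(u)\ge\cdots\ge w_{2q}(u)\ge0$ are the numbers $-\zeta/(1-\zeta)^2$, completed by zeros. For $x>0$ the set $\{\zeta\le0:-\zeta/(1-\zeta)^2\ge x\}$ is an interval, so the numbers of roots of $F_u$ and $F_{u'}$ in $[x,\infty)$ differ by at most one. Therefore

$$w_{j+1}(u)\le w_j(u')\quad\text{for all }u,u'\in[0,1).\tag{13}$$

Let $I_j$ be the smallest interval containing all $w_j(l/M)$. If these intervals are disjoint, all $F_{l/M}$ have one weak sign at the left end of $I_j$ and the opposite weak sign at the right end. Their mean $F$ then has a root in each $I_j$. In general, replace $w_j(u)$ by $w_j(u)-j\varepsilon$, which separates the intervals by (13), and let $\varepsilon\to0$. Hence $F$ has only real roots, with $w_j\in I_j$.

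By the convolution property of B-splines, for $|z|=1$,

$$0<\int_0^1|\Phi_q(u,z)|^2du=\sum_jB_{2q}(q+j)z^j=|\Phi_{2q}(0,z)|.\tag{14}$$

The middle expression is a polynomial of degree $q-1$ in $1/w$ with constant term one. So $H$ is monic of degree $q$, and $F_0=H^2$. By (13),

$$w_j\ge w_{j+1}(0)=h_{\lceil(j+1)/2\rceil}\ge h_j\quad(j=1,\ldots,q).$$

Finally, $F\ge H^2/M>0$ on $[1/4,\infty)$, which gives $w_1<1/4$. $\square$

### A.5 Proof of Theorem 3

Equip the periodic splines with the squared norm $N^{-1}\|s\|^2$. Let $Ds$ be $K^{1/2-2q}$ times the vector of jumps of $s^{(2q-1)}$ at the $K$ knots.

The forms $N^{-1}\|s\|^2$, $J(s)$ and $\|Ds\|^2$ are invariant under translation by $1/K$. This translation has the eigenfunctions $s_z(x)=\Phi_{2q}(Kx,z)$, $z^K=1$, with distinct eigenvalues, so the $s_z$ diagonalize all three forms. By (12), $\partial_u\Phi_{m+1}=(1-z)\Phi_m$. Together with (14) this gives, for $z\ne1$,

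$$N^{-1}\|s_z\|^2=w^{-2q}F(w),\quad J(s_z)=K^{2q}w^{-2q}H(w),\quad\|Ds_z\|^2=w^{-2q}.$$

Here $w\ge1/4>w_1$, so the first form is indeed a norm.

Put $\kappa=\lambda K^{2q}$. The penalized estimator multiplies $s_z$ by $F/(F+\kappa H)$. By Lemma 1, the mean regression spline under (4) multiplies it by $F/(F+t)$. Both reproduce constants and annihilate data orthogonal to the spline space. It therefore suffices to find a probability measure $\rho$ on $[0,\infty)$ with

$$\frac1{F(w)+\kappa H(w)}=\int\frac{d\rho(t)}{F(w)+t}\quad(w>w_1),\tag{15}$$

and to draw $t$ from $\rho$.

Let $\omega:(0,\infty)\to(w_1,\infty)$ be the inverse of $F$. It is analytic and has positive derivative. Since $F$ has only real roots, its critical values are real. Hence $\omega$ continues analytically to $\mathbb C^+$, and by reflection to $\mathbb C\setminus(-\infty,0]$.

For $\zeta\in\mathbb C^+$ the value $\omega(\zeta)$ cannot be real. It lies in $\mathbb C^+$ near the positive axis, and therefore throughout. The function $\sum_j\arg\{\omega(\zeta)-w_j\}-\arg\zeta$ is continuous, takes values in $2\pi\mathbb Z$ and tends to zero at the positive axis. So it vanishes. Lemma 2 now gives

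$$0<\sum_{j=1}^q\arg\{\omega(\zeta)-h_j\}\le\sum_{j=1}^{2q}\arg\{\omega(\zeta)-w_j\}=\arg\zeta<\pi.$$

Thus $H\{\omega(\zeta)\}$ lies in $\mathbb C^+$ for $\zeta\in\mathbb C^+$, and it is positive for $\zeta>0$.

The function $g(\zeta)=[\zeta+\kappa H\{\omega(\zeta)\}]^{-1}$ therefore satisfies the conditions for (11). Since $\deg H<\deg F$, we have $\zeta g(\zeta)\to1$, which proves (15).

Every set $U$ of positive probability imposes independent constraints, so the corresponding projection has trace $|T|$. Taking traces gives the last assertion. $\square$

### A.6 An irregular design without a representation

Take natural cubic splines with knots $0,1,2,3$ and the design $0,1/2,1,1+\varepsilon$. Modulo linear functions, a spline is determined by $\beta=\{s''(1),s''(2)\}^{\rm T}$, and $J(s)=\beta^{\rm T}\Omega\beta$ with $\Omega_{11}=\Omega_{22}=2/3$ and $\Omega_{12}=1/6$.

Let $Z$ be the design matrix for $\beta$ after linear functions have been projected out, and let $G=Z^{\rm T}Z$. Each smoother is the projection onto linear functions plus $ZCZ^{\rm T}$, for a unique $2\times2$ matrix $C$. The penalized spline has $C=(G+\lambda N\Omega)^{-1}$. The regression splines have $C=0$, $C=G^{-1}$, or $C=vv^{\rm T}$ with $v$ proportional to $(1,0)$, $(0,1)$, $(1,2)$ or $(2,1)$.

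The matrix $G^{-1}$ is the covariance of the least squares estimator of $\beta$ under unit white noise. The first three observations determine $\widehat\beta_1$, while the variance of $\widehat\beta_2$ diverges as $\varepsilon\to0$. For small fixed $\varepsilon$, the functional $C_{12}+C_{22}/8$ is therefore nonnegative for all regression splines. It is negative at $\Omega^{-1}$, and hence for the penalized spline when $\lambda$ is large.

### A.7 Proof of Lemma 3

We construct sets $U_k$ of size $N-k$ such that $C_k=L_{U_kU_k}+(1-k/d)I$ is positive definite and $\operatorname{tr}C_k^{-1}\le d$. This holds for $k=0$. For $k=K$ it gives $C_K\succeq I/d$, which is the assertion.

Suppose that it holds for some $k\le N-2$. All eigenvalues of $C_k$ then exceed $1/d$, so $V=(C_k-I/d)^{-1}$ has eigenvalues $v_i>0$, and $\sum_iv_i/(1+v_i/d)\le d$. By the Cauchy–Schwarz inequality,

$$(\operatorname{tr}V)^2\le d\sum_iv_i(1+v_i/d)=d\operatorname{tr}V+\operatorname{tr}V^2.$$

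Remove from $U_k$ an index $j$ that maximizes $(V^2)_{jj}/V_{jj}$. The maximum is at least $\operatorname{tr}V^2/\operatorname{tr}V$. The matrix $C_{k+1}$ is a principal submatrix of $V^{-1}$, and block inversion gives

$$\operatorname{tr}C_{k+1}^{-1}=\operatorname{tr}V-(V^2)_{jj}/V_{jj}\le d.\qquad\square$$

### A.8 Proof of Theorem 4

(a) Let $Q=(I+\lambda^2A^2)^{-1}$, which is the mean of $S_{T,0}$ by (5). Since $S_{T,0}$ is a projection,

$$E_T\{R(T,0)\}=f^{\rm T}(I-Q)f+\operatorname{tr}(Q\Sigma),\qquad R(\lambda)=f^{\rm T}(I-S_\lambda)^2f+\operatorname{tr}(S_\lambda^2\Sigma).$$

The inequality $1+a^2\le(1+a)^2\le2(1+a^2)$ for $a\ge0$ gives

$$S_\lambda^2\preceq Q\preceq2S_\lambda^2,\qquad(I-S_\lambda)^2\preceq I-Q\preceq2(I-S_\lambda)^2.$$

This proves (8) and bounds $E_T|T|=\operatorname{tr}Q$. If $\ell(s)=c^{\rm T}s$ on $\mathcal S(X)$, the two variances to be compared are $\sigma^2c^{\rm T}S_\lambda^2c$ and $\sigma^2c^{\rm T}Qc$.

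(b) Let $K=\lceil2\operatorname{tr}Q\rceil-1$, so that $K<4\operatorname{tr}S_\lambda^2$. If $K\ge N$, take $T=X$, which has no bias. Otherwise Lemma 3 with $L=\lambda^2A^2$ gives a set $T$ of size $K$ with $L_{UU}\succeq I$. Write $f=g+b$, where $g=S_\lambda f$ and $b=\lambda Ag$. Then

$$\|(I-S_{T,0})g\|^2=b_U^{\rm T}L_{UU}^{-1}b_U\le\|b\|^2,$$

so $\|(I-S_{T,0})f\|\le2\|b\|$. In both cases the variance term is $\sigma^2|T|\le4\sigma^2\operatorname{tr}S_\lambda^2$.

(c) Put $\alpha_j=(1+\lambda\nu_j)^{-1}$, and let a random projection $P$ have mean risk at most $CR(\lambda)$ for all $f$. Taking $f=c\psi_j$ with $c\to\infty$ gives $1-\psi_j^{\rm T}E(P)\psi_j\le C(1-\alpha_j)^2$. Taking $f=0$ gives $\operatorname{tr}E(P)\le C\sum_j\alpha_j^2$. Adding these inequalities,

$$C\ge N\Big/\sum_j\{\alpha_j^2+(1-\alpha_j)^2\}.$$

If $P$ is fixed, then either $P=I$ and $C\ge N/\sum_j\alpha_j^2$, or $Pf=0$ for some $f\ne0$ and $C\ge(1-\alpha_N)^{-2}$. For $A=I/\lambda$ the resulting bounds are $2$ and $4$.

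For univariate splines with $q=1$, take weights $\gamma^j$ and gaps $x_{j+1}-x_j=N\lambda\gamma^{-j}$. As $\gamma\to\infty$, the rescaled penalty matrix tends to $\lambda^{-1}\operatorname{diag}(1,\ldots,1,0)$. So all $\alpha_j$ but one tend to $1/2$. Letting $N\to\infty$ afterwards gives the same bounds. $\square$

### A.9 Proof of Lemma 4

Let $g$ be the smoothing spline with parameter $\lambda'$ for the data $f$, and put $b=f-g$. Then $\lambda'NJ(g,h)=b^{\rm T}h$ for all $h\in\mathcal H$. Write $g=s+e$ with $s\in\mathcal S(\tau)$ and $e\in\mathcal H_\tau$. We have

$$\|e\|^2\le\theta(\tau)NJ(e)=\theta(\tau)NJ(g,e)=\theta(\tau)b^{\rm T}e/\lambda',$$

so $\|e\|\le\theta(\tau)\|b\|/\lambda'$.

Put $a=\lambda/\lambda'$. For $h\in\mathcal S(\tau)$, $\lambda NJ(s,h)=\lambda NJ(g,h)=ab^{\rm T}h$. These are the normal equations of (2) for the data $s+ab$, so the fit to these data is $s$. Since $f=(s+ab)+(1-a)b+e$,

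$$(I-S_{\tau,\lambda})f=ab+(I-S_{\tau,\lambda})\{(1-a)b+e\}.$$

The right side has norm at most $\|b\|+\|e\|$. $\square$

### A.10 Proof of Theorem 5 and Corollary 1

Since $0\preceq S_{\tau,\lambda}\preceq S_\lambda$, monotonicity of eigenvalues gives $\operatorname{tr}S_{\tau,\lambda}^2\le\operatorname{tr}S_\lambda^2$. With Lemma 4 this yields

$$R(\tau,\lambda)\le\{1+\theta(\tau)/\lambda\}^2R(\lambda).\tag{16}$$

(a) Some $f\ne0$ in the span of $\psi_1,\ldots,\psi_{K+1}$ is orthogonal to the given space. For this $f$,

$$\|\widetilde f-f\|\ge\|f\|,\qquad\|(I-S_\lambda)f\|\le\frac{\lambda\nu_{K+1}}{1+\lambda\nu_{K+1}}\|f\|.$$

Multiplying $f$ by a constant tending to infinity gives (9).

(b) By (16) it suffices to prove that $\theta(\tau^*)=1/\nu_{K+1}$. Let $G$ be the reproducing kernel of $\mathcal H_{\tau^*}$ under $J$. Let $\Gamma$ be the matrix $\{G(x_i,x_j)/N\}$, indexed by the design points outside $\tau^*$. Then $\theta(\tau^*)$ is the largest eigenvalue of $\Gamma$.

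We first find the signs of $G$. Take distinct $x,x'\notin\tau^*$, at positions $i$ and $j$ in the ordered set $\tau^*\cup\{x,x'\}$. The least value of $J$ among functions with values $v$ on this set is $v^{\rm T}Cv$, where $C=\Delta^{\rm T}\Omega^{-1}\Delta$. Here $\Delta$ forms the consecutive $q$th divided differences, and $\Omega$ is the Gram matrix of their Peano kernels, which are B-splines.

The matrix $\Omega$ is totally nonnegative (Karlin, 1968), so $(-1)^{l+m}(\Omega^{-1})_{lm}\ge0$. Also $(-1)^{l+q-i}\Delta_{li}\ge0$. Every term of $(-1)^{i+j}C_{ij}$ is therefore nonnegative. If $|i-j|=1$, some term with $l=m$ is positive.

The matrix of $G$ on $\{x,x'\}$ is the inverse of the corresponding $2\times2$ submatrix of $C$. With $\varsigma(x)=\operatorname{sign}\prod_{u\in\tau^*}(x-u)$, it follows that

$$\varsigma(x)\varsigma(x')G(x,x')\ge0,$$

with strict inequality if no knot separates $x$ and $x'$.

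The spline $\psi=\psi_{K+1}$ belongs to $\mathcal H_{\tau^*}$ and satisfies $NJ(\psi,h)=\nu_{K+1}\psi^{\rm T}h$ for all $h\in\mathcal H$. Taking $h=G(\cdot,x_j)$ gives $\Gamma\psi=\psi/\nu_{K+1}$. By construction $\varsigma\psi$ has one weak sign on $X$. Hence, with entrywise absolute values, $|\Gamma|\,|\psi|=|\psi|/\nu_{K+1}$.

The knots cut the design into $K+1$ groups. Each group lies in one irreducible block of $|\Gamma|$ and contains a point where $\psi\ne0$. By the Perron–Frobenius theorem, every block has spectral radius $1/\nu_{K+1}$. Since $\Gamma$ is similar to $|\Gamma|$, this proves (b).

(c) Choose $T$ of size $K$ to maximize the smallest eigenvalue of $A_{UU}$. For every $\lambda$ with $\mathrm{df}(\lambda)<K+1$, Lemma 3 with $L=\lambda A$ shows that this eigenvalue is at least $\{(K+1)/\mathrm{df}(\lambda)-1\}/\lambda>0$. In particular $T$ is unisolvent. Since $NJ(e)\ge e_U^{\rm T}A_{UU}e_U$ for $e\in\mathcal H_T$,

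$$\theta(T)\le\frac{\lambda\,\mathrm{df}(\lambda)}{K+1-\mathrm{df}(\lambda)}.\tag{17}$$

Now (16) gives (10). If $N=K+1$ and $A=\nu I$, the factors in (9) and (10) coincide, and $\mathrm{df}(\lambda)$ takes every value in $(0,K+1)$. This proves sharpness.

For the corollary, note that

$$\mathrm{df}(\lambda)\le m_0+(c\lambda)^{-1/r}\int_0^\infty(1+x^r)^{-1}dx.$$

The last term equals $K/4$ at a value $\lambda_0=CK^{-r}$, where $C$ depends only on $c$ and $r$. Then $\mathrm{df}(\lambda_0)\le K/2$, and (17) gives $\theta(T)\le\lambda_0$. The claim follows from (16). $\square$
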